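# Learning diffusion networks from noisy and incomplete cascades in polynomial time and logarithmic sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a network from the times at which epidemics reach its nodes. With exact times, a connected network of bounded degree on $n$ nodes can be recovered from $O(\log n)$ cascades. We show that this remains true when the times are noisy and most of them are missing. We replace the likelihood by a linear substitute model whose coefficients involve at most four nodes at a time, which lets us remove the noise one coefficient at a time. We prove the incoherence property that this model needs, so it does not have to be assumed. A single linear program then recovers the graph and the transmission rates under any known noise law whose characteristic function has no zeros. We also treat arbitrary errors of size at most $\sigma$, such as rounding. For a fixed, large enough degree bound and $\sigma\ge4$, we show that $e^{\Theta(\sigma)}\log n$ cascades are necessary and sufficient.

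## 1 Introduction

**Motivation.** Diseases, rumors and failures spread along networks that are often hidden. What can be observed is the time at which each node is affected. Network inference is the task of recovering the edges from several such records. We use the standard continuous-time model [1, 2].

**Definition 1 (Cascade).** Let $G=(V,E)$ be an undirected graph with rates $\theta^*_{uv}=\theta^*_{vu}$ that are positive on edges and zero elsewhere. Each ordered pair of neighbors receives an independent exponential delay $d_{uv}$ of rate $\theta^*_{uv}$. A source is drawn independently from an arbitrary distribution on $V$. The infection time $t_v$ is the smallest total delay of a path from the source to $v$.

Recorded times are rarely the times $t_v$. A case is reported when symptoms appear, dates are rounded, and many cases have no date at all. The errors can exceed the gaps between infections, so a node is often reported before the node that infected it. We ask whether logarithmically many cascades still suffice.

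**Related work.** With exact times, Abrahao et al. [1] recover connected graphs of maximum degree $\Delta$ from $O(\Delta^9\log^2\Delta\,\log n)$ cascades by searching over neighborhoods. Daneshmand et al. [3] use $O(\Delta^3\log n)$ cascades under an incoherence assumption. Discrete-time versions appear in [4, 5].

Hoffmann and Caramanis [6] raised the problem of noisy times. They noted that the earlier analyses break down once noise can reverse the order of infections. Their work is the closest to ours. It treats trees and bounded-degree graphs in a discrete-time model in which transmissions may fail, and it uses a number of cascades at least linear in $n$. For graphs with cycles, it relies on the set of infected nodes and on cascades that die out early. These carry no information when every node is eventually infected, as in the logarithmic bound of [1].

Other work on incomplete data drops the times altogether [7], learns influence functions instead of the graph [8], or uses message passing without finite-sample guarantees [9]. To our knowledge, no guarantee logarithmic in $n$ was known for general bounded-degree graphs with noisy or missing times.

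**Noise makes the likelihood hard to use.** With exact times, the likelihood factors over nodes. With noise, it becomes an integral over $n$ hidden times. We follow an idea of Barik and Honorio [10], who learn discrete Bayesian networks without using their likelihood. They encode the variables and fit a linear substitute model. The matrix of that model does not depend on the fitted parameters and consists of moments of very few nodes. This property is what allows us to undo noise. Their guarantee assumes mutual incoherence, whereas we derive a form of incoherence from the dynamics.

Several of our tools are classical:

- Linear regression for hazards is due to Aalen [11], and [12] gives a sparse version.
- Our program has the form of a Dantzig selector [13] with an uncertain matrix [14].
- Correcting moments for noise and missing entries follows [15, 16], and deconvolving kernels come from [17].
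- Martingale residuals are used to test local independence in [18].
- The search over separating sets in Section 6 is modeled on [19].

**Contributions.**

1. For known noise, a linear program recovers the graph and its rates from $O(\log n)$ cascades. Each time needs to be recorded only with a constant probability. For exponential or Laplace noise, the bound is polynomial in the degree and in the noise scale.
2. For arbitrary errors bounded by $\sigma$, a second algorithm uses $\exp(O(\sigma\Delta^4+\Delta^3))\log n$ cascades and time $n^{O(\Delta)}$ per cascade.
3. For such errors with $\sigma\ge4$, every method needs $\exp(\Omega(\sigma\Delta^2))\log(n/\Delta)$ cascades. Arbitrary errors are thus exponentially more costly than Laplace noise of the same scale.

## 2 Preliminaries

We write $n=|V|$ and let $N(v)$ be the set of neighbors of $v$. The letter $C$ denotes absolute constants, and $\|\nu\|$ is the total variation norm of a signed measure. Let
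$$S_t=\{z:t_z\le t\},\qquad \lambda_v(t)=\sum_z\theta^*_{zv}\mathbf 1\{t_z<t\},\qquad p_{uv}=\mathbb P(t_u<t_v).$$
The set $S_t$ is a finite Markov chain in which an uninfected node $v$ joins at rate $\lambda_v(t)$. We denote its semigroup by $P_s$ and let the empty set be absorbing. For each $v$, the process
$$M_v(t)=\mathbf 1\{0<t_v\le t\}-\int_0^{\min(t,t_v)}\lambda_v(r)\,dr \tag{1}$$
is a martingale.

## 3 Problem Description

We are given records of $m$ independent cascades. In each cascade, node $v$ is recorded with a known probability $\pi\in(0,1]$. If it is recorded, we see
$$T_v=c+t_v+\xi_v+e_v. \tag{2}$$
Here $c$ is an unknown shift shared by the nodes of that cascade. The noise $\xi_v$ has a known law $\mu$. The noise variables and recording indicators are independent of each other and of the cascades.

The errors $e_v$ satisfy $|e_v|\le\sigma$ and are otherwise arbitrary. They may be chosen after seeing all cascades, noise variables and recording indicators. The source is not revealed. Our goal is to recover $E$.

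### 3.1 Our Main Assumption

**Assumption 1.** The graph is connected and has maximum degree at most $\Delta$, where $\Delta\ge2$. Every edge has a rate in $[\alpha,1]$. The values $\Delta$ and $\alpha>0$ are known.

The upper bound on the rates fixes the unit of time. It gives $\lambda_v\le\Delta$. Connectedness gives $p_{uv}+p_{vu}=1$. We make no other assumption on the graph or the source.

## 4 Modeling

Fix a target accuracy $\varepsilon\in(0,1]$ and set
$$\tau=\frac{\varepsilon}{14\Delta},\qquad R=\frac1\alpha\log\frac{8\Delta^2}{\varepsilon},\qquad \rho=\frac{\varepsilon^3}{10^6\Delta^2}.$$
Let $k(s)=\frac2\tau\max\{0,\min(s,\tau-s)\}$. This tent function is supported on $[0,\tau]$ and has height one. It satisfies $\int k=\tau/2$ and $\int s\,k(s)\,ds=\tau^2/4$.

### 4.1 Substitute Model

Fix a node $v$ and a vector of times $x\in\mathbb R^V$. We encode each node $z\ne v$ by the function $t\mapsto\mathbf 1\{x_z<t\le x_v\}$. We pair these encodings with two kinds of test functions. For distinct $u,w\ne v$, let
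$$\psi_u(t;x)=k(t-x_u),\q\psi_{wu}(t;x)=\Delta\int k(t-r)\,\mathbf 1\{x_w<r\le\min(x_u,x_w+R)\}\,dr .$$
Both take values in $[0,1]$. For an index $j=u$ or $j=wu$, define
$$F_j(x)=\psi_j(x_v;x),\qquad F_{jz}(x)=\int\psi_j(t;x)\,\mathbf 1\{x_z<t\le x_v\}\,dt .$$
Each of these functions takes values in $[0,R]$ and depends on at most four coordinates. It does not change when all coordinates are shifted together.

Let $\mathbf b^v_j$ and $\mathbf H^v_{jz}$ be the expectations of $F_j$ and $F_{jz}$ at the true infection times. At these times, $\psi_j$ is a bounded, continuous, adapted process that vanishes at time zero. Integrating it against (1) gives our substitute model:
$$\mathbf b^v=\mathbf H^v\theta^*_{\cdot v}. \tag{3}$$

### 4.2 Our Model

Let $\nu$ be a finite signed measure such that $\nu*\mu$ is a probability law concentrated near zero. For each cascade and each node $a$, draw $\zeta_a$ independently from $|\nu|/\|\nu\|$ and set
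$$X_a=T_a+\zeta_a,\qquad W_a=\frac{\|\nu\|}{\pi}\,\frac{d\nu}{d|\nu|}(\zeta_a)\,\mathbf 1\{a\text{ is recorded}\}.$$
If a function $F$ above involves the set of nodes $U$, we estimate its expectation by the sample average of
$$F(X)\prod_{a\in U}W_a. \tag{4}$$
This term is zero when a node of $U$ is missing. Call the resulting estimates $\hat{\mathbf b}^v$ and $\hat{\mathbf H}^v$.

Let $\Theta$ be the set of symmetric matrices with zero diagonal, entries in $[0,1]$ and column sums at most $\Delta$. Our estimator solves the linear program
$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_v\ \|\hat{\mathbf b}^v-\hat{\mathbf H}^v\theta_{\cdot v}\|_\infty . \tag{5}$$

## 5 Main Result

### 5.1 Technical Assumptions

We first specify how accurately the noise must be undone.

**Assumption 2 (Removable noise).** The convolution $\nu*\mu$ is a probability law with first absolute moment at most $\rho$. Moreover, $\|\nu\|\le D$ and $\sigma\le\rho/D^4$.

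The constant $D\ge1$ does not depend on $n$. The next lemma bounds it.

**Lemma 1.** A measure $\nu$ as in Assumption 2 exists, with finite $D$, whenever the characteristic function of $\mu$ has no zeros. In particular, the following values are valid.

| Noise law | $D$ |
|---|---|
| No noise | $1$ |
| Any law that is nonzero with probability $q<1/2$ | $1/(1-2q)$ |
| Exponential with mean $a\ge\rho$ | $2a/\rho$ |
| Laplace with scale $a\ge\rho$ | $2a^2/\rho^2$ |
| Centered Gaussian with variance $a^2$ | $\exp(8a^2/\rho^2)$ |

(The proof is in Appendix A.)

Next, we need the system (3) to determine each rate. Its columns can be almost identical, because many nodes may be infected at about the same time. However, for each $u$, a combination of rows with $\ell_1$ norm at most two isolates column $u$. This gives the following bound.

**Lemma 2 (Incoherence).** Under Assumption 1, let $\theta\in\Theta$, $u\ne v$ and $\delta=\theta_{\cdot v}-\theta^*_{\cdot v}$. Then
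$$p_{uv}\Big(|\delta_u|-\frac\varepsilon4\Big)\le\frac4\tau\|\mathbf H^v\delta\|_\infty+\frac\varepsilon8 .$$

(The proof is in Appendix B.)

The last lemma passes from the population to the corrupted sample.

**Lemma 3.** Suppose Assumption 2 holds, $\eta\in(0,1)$, and
$$m\ge C\,\frac{D^8}{\pi^4}\,\frac{\Delta^4R^2}{\varepsilon^4}\,\log\frac n\eta . \tag{6}$$
With probability at least $1-\eta$, for all $v$ and all $\theta\in\Theta$,
$$\big\|(\hat{\mathbf b}^v-\hat{\mathbf H}^v\theta_{\cdot v})-(\mathbf b^v-\mathbf H^v\theta_{\cdot v})\big\|_\infty\le\frac{\varepsilon\tau}{32}.$$

(The proof is in Appendix C.)

**Discussion on the technical assumptions.**

- The noise $\xi$ may have any scale and need not have a finite mean.
- Assumption 2 allows only small arbitrary errors $e$. Section 6 treats large ones.
- The row combination behind Lemma 2 depends on $\theta^*$. It is used only in the analysis.

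### 5.2 Statement of Main Theorem

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $m$ satisfies (6). With probability at least $1-\eta$, every solution of (5) has the following properties.

1. For all pairs $u,v$, we have $|\hat\theta_{uv}-\theta^*_{uv}|\le\varepsilon$.
2. If $\varepsilon\le\alpha/3$, then $E=\{\{u,v\}:\hat\theta_{uv}>\alpha/2\}$.

We prove Theorem 1 in Appendix D.

### 5.3 Illustrative Example

Let node 1 be the source, joined to nodes 2 and 3 by edges of rate one. We want to decide whether $\{2,3\}$ is an edge. In either case, all nodes are infected and the two orders of nodes 2 and 3 are equally likely.

Take $v=3$. The row of $\mathbf H^3$ indexed by $\psi_2$ has equal entries in columns 1 and 2, because node 1 is always infected before node 2. This row cannot distinguish the two possible infectors.

Now subtract $1/\Delta$ times the row indexed by $\psi_{12}$. If $\theta^*_{23}=0$, then as $R\to\infty$ the resulting row tends to
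$$\Big(0,\ \tfrac12\int k(s)e^{-2s}\,ds\Big).$$
This follows from equation (8) below. The subtraction removes the predictable part of node 2's infection, and only column 2 remains.

### 5.4 Sample And Time Complexity

For fixed $\alpha$, exact recovery uses $O(D^8\pi^{-4}\Delta^4\log^2\Delta\,\log n)$ cascades. By Lemma 1, this is $\mathrm{poly}(\Delta,a,1/\pi)\log n$ for exponential or Laplace noise of scale $a$.

The functions $F$ are explicit piecewise polynomials. Given the draws from $\nu$, forming (5) takes $O(mn^4)$ arithmetic operations. The program has $O(n^2)$ variables and $O(n^3)$ constraints. Hence the exponent of $n$ in the running time depends neither on the degree nor on the noise.

## 6 Errors of Unknown Law

We now take $\xi=0$ in (2) and allow any $\sigma$. This covers rounded times, bounded delays with unknown node-dependent laws, and errors that depend on the cascade.

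**Theorem 2.** Suppose Assumption 1 holds, $\xi=0$, and $\sigma$ is known. There is an algorithm with running time $m\,n^{O(\Delta)}$ that recovers $E$ with probability at least $1-\eta$ whenever
$$m\ge\pi^{-(2\Delta+1)}\exp\!\Big(\frac{C(\sigma\Delta^4+\Delta^3)}{\alpha^2}\Big)\log\frac n\eta .$$

The algorithm uses the rare cascades that stall near a node for much longer than $\sigma$. The probability of such a stall decays exponentially in its length, and the decay rate reveals the edges. Bounded errors affect only the prefactor. Appendix E gives the proof, which also covers unknown noise with a known sub-Gaussian tail bound.

The exponential cost cannot be avoided.

**Theorem 3.** Let $\Delta\ge12$, $\sigma\ge4$ and $n_0=\lfloor n/(\Delta-1)\rfloor\ge2$. Suppose all rates equal one, $\pi=1$, $\xi=0$, and the source is fixed and known. If
$$m\le\tfrac12\,e^{\sigma\Delta^2/24}\log n_0,$$
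then every estimator fails with probability at least $1/4$ for some connected graph of maximum degree at most $\Delta$ and some errors bounded by $\sigma$. With exact times, the same holds when $m\le\log n_0$.

We prove Theorem 3 in Appendix F.

## 7 Concluding Remarks

Noisy and missing infection times do not change the logarithmic dependence of network inference on the number of nodes. Known noise can be removed from a linear substitute model, which then yields the network through one linear program. For arbitrary errors of size $\sigma\ge4$, with $\Delta\ge12$, $\alpha$ and $\pi$ fixed, Theorems 2 and 3 give the sample complexity $e^{\Theta(\sigma)}\log n$.

We have not determined the optimal dependence on the degree. The powers in (6) are not optimized, and the coefficient of $\sigma$ in the exponent lies between orders $\Delta^2$ and $\Delta^4$. We also do not know whether the exponent of $n$ in the running time of Theorem 2 can be made independent of $\Delta$.

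## A Proof of Lemma 1

Let $\kappa$ be the probability density proportional to $\sin^4(x/\rho)/x^4$. Its second moment is $3\rho^2/4$, so its first absolute moment is at most $\rho$. Its Fourier transform is supported on $[-4/\rho,4/\rho]$.

Wiener's lemma says that if the Fourier transform of an integrable function has no zeros on a compact set, then its reciprocal agrees on that set with the transform of an integrable function. On the support of $\hat\kappa$, the function $\hat\mu$ agrees with the transform of an integrable function. Hence, if $\hat\mu$ has no zeros, there is an integrable $\nu$ with $\hat\nu=\hat\kappa/\hat\mu$. This gives $\nu*\mu=\kappa$.

For the Gaussian law, take $\nu=\sum_{j\ge0}(-a^2/2)^j\kappa^{(2j)}/j!$. Bernstein's inequality for band-limited functions gives $\|\kappa^{(l)}\|_1\le(4/\rho)^l$. Thus $\|\nu\|\le\exp(8a^2/\rho^2)$.

For the exponential law, take $\nu=(a/\rho)\delta_0+(1-a/\rho)\mu_\rho$, where $\delta_0$ is the unit mass at zero and $\mu_\rho$ is exponential with mean $\rho$. For the Laplace law, replace $a/\rho$ by $a^2/\rho^2$ and let $\mu_\rho$ be Laplace with scale $\rho$. In both cases, multiplying characteristic functions shows that $\nu*\mu=\mu_\rho$.

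Finally, let $\mu=(1-q)\delta_0+q\mu'$ with $q<1/2$. Then $\nu=\sum_{j\ge0}(-q)^j(1-q)^{-j-1}(\mu')^{*j}$ satisfies $\nu*\mu=\delta_0$ and $\|\nu\|\le1/(1-2q)$. The case $q=0$ is that of no noise. ∎

## B Proof of Lemma 2

Define $f(S)=\mathbf 1\{v\notin S\}\sum_{z\in S}\delta_z$. Since $\theta,\theta^*\in\Theta$, we have
$$|\delta_u|\le1,\qquad \|\delta\|_1\le2\Delta,\qquad |f|\le\Delta .$$
All test functions below are evaluated at the true times. By definition, $(\mathbf H^v\delta)_j=\mathbb E\int\psi_j(t)f(S_t)\,dt$.

**Combining the rows.** Let
$$Z^R(t)=\psi_u(t)-\sum_{w\ne u,v}\frac{\theta^*_{wu}}{\Delta}\psi_{wu}(t),\qquad Z(t)=k(t-t_u)-\int_0^{t_u}k(t-r)\lambda_u(r)\,dr .$$
The coefficients of $Z^R$ have $\ell_1$ norm at most two. For $t<t_v$, node $v$ contributes nothing to $Z(t)$, so
$$0\le Z^R(t)-Z(t)\le\sum_w\theta^*_{wu}\int k(t-r)\mathbf 1\{t_w+R<r\le t_u\}\,dr .$$
For a neighbor $w$ of $u$, we have $t_u-t_w\le d_{wu}$. Hence $\theta^*_{wu}\,\mathbb E(t_u-t_w-R)_+\le e^{-\alpha R}$. Since $f(S_t)=0$ for $t\ge t_v$, we obtain
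$$\Big|\mathbb E\int Z(t)f(S_t)\,dt\Big|\le2\|\mathbf H^v\delta\|_\infty+\frac\tau2\Delta^2e^{-\alpha R}. \tag{7}$$

**An identity for the combined row.** Let $A=\{z:t_z<t_u\}$. We claim that
$$\mathbb E\int Z(t)f(S_t)\,dt=\int_0^\tau k(s)\,\mathbb E\big[P_sf(A\cup\{u\})-P_sf(A)\big]\,ds. \tag{8}$$

Fix $t$. On $[0,t]$, the processes
$$L_r=P_{t-r}f(S_r),\qquad Y_r=\int_{(0,r]}k(t-r')\,dM_u(r')$$
are bounded martingales. The second starts at zero, has finite variation, and can jump only at $t_u$. Therefore $\mathbb E[Y_tL_t]$ is the expected product of their jumps at $t_u$:
$$\mathbb E[Y_tf(S_t)]=\mathbb E\Big[\mathbf 1\{t_u>0\}\,k(t-t_u)\big(P_{t-t_u}f(A\cup\{u\})-P_{t-t_u}f(A)\big)\Big].$$
The integrand is taken to be zero when $t_u>t$.

We also have $Z(t)=Y_t+k(t)\mathbf 1\{t_u=0\}$. If $t_u=0$, then $A=\emptyset$ and $P_tf(A)=0$. So the last term supplies the missing case $t_u=0$ of the same formula. Integrating over $t$ proves (8). Fubini's theorem applies because $\mathbb E\int|Z|\le\tau$.

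**The effect of one extra infection.** Condition on $A$. If $v\in A$, both terms in the bracket of (8) vanish.

Suppose $v\notin A$, which has probability $p_{uv}$. Draw fresh delays. Let $B$ be the set reached from $A$ within time $s\le\tau$, and let $Q$ be the set reached from $u$ within time $s$. The bracket in (8) is the expectation of $f(B\cup Q)-f(B)$. Checking the cases $v\notin B\cup Q$, $v\in Q\setminus B$ and $v\in B$ gives
$$
\begin{aligned}
|f(B\cup Q)-f(B)-\delta_u|\le{}&\sum_{z\ne u}|\delta_z|\mathbf 1\{z\in Q\}+\|\delta\|_1\mathbf 1\{v\in Q\}\\
&+|\delta_u|\big(\mathbf 1\{u\in B\}+\mathbf 1\{v\in B\cup Q\}\big).
\end{aligned}
$$

Every infection rate is at most $\Delta$, so each of the last two events has probability at most $\Delta s$. For $z\ne u$, there are at most $\Delta^{l-1}$ simple paths with $l$ edges from $u$ to $z$. Each is traversed within time $s$ with probability at most $s^l/l!$. Thus $\mathbb P(z\in Q)\le se^{\Delta s}$.

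Since $\Delta s\le1/14$, the right side has expectation at most $(4e^{1/14}+2)\Delta s\le7\Delta s$. Substituting into (8),
$$\Big|\mathbb E\int Z(t)f(S_t)\,dt-\frac\tau2p_{uv}\delta_u\Big|\le\frac74\Delta\tau^2p_{uv}. \tag{9}$$

Combine (7) and (9) and multiply by $2/\tau$. The lemma follows because $7\Delta\tau/2=\varepsilon/4$ and $\Delta^2e^{-\alpha R}=\varepsilon/8$. ∎

## C Proof of Lemma 3

**Lipschitz bounds.** Suppose each relevant coordinate of $x$ moves by at most $h$.

Since $k$ is $(2/\tau)$-Lipschitz, $F_u$ changes by at most $4h/\tau$. For $j=wu$, each endpoint of the interval of integration moves by at most $2h$ relative to $x_v$. So $F_j$ changes by at most $4\Delta h\le4h/\tau$.

Each test function changes by at most $2h$ in $L^1(dt)$. For $\psi_u$, this follows from $\int|k'|=2$. For $\psi_{wu}$, it follows from $\Delta\int k\le1$. Moving $x_z$ and $x_v$ changes $F_{jz}$ by at most another $2h$.

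Thus $F_j$ is $(4/\tau)$-Lipschitz and $F_{jz}$ is $4$-Lipschitz in the maximum norm.

**Error of one entry.** Fix one such function $F$, with Lipschitz constant $L$ and node set $U$. The shift $c$ does not affect $F$.

First suppose that $e=0$. Given the true times, the expectation of (4) equals the expectation of $F$ after independent perturbations with law $\nu*\mu$ are added to the coordinates in $U$. Since $|U|\le4$, the bias is at most $4\rho L$.

The variable (4) is bounded by $D^4\pi^{-4}R$ and has second moment at most $D^8\pi^{-4}R^2$. There are $O(n^4)$ entries. By Bernstein's inequality and (6), the following hold for all entries with probability at least $1-\eta$:

- The sample average of (4), computed with $e=0$, is within $\varepsilon\tau/(128\Delta)$ of its mean.
- The sample average of $\prod_{a\in U}|W_a|$ is at most $2D^4$.

On this event, any choice of the errors $e$ changes an entry by at most $2D^4\sigma L\le2\rho L$.

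**Error of the residual.** Every $\theta\in\Theta$ has $\|\theta_{\cdot v}\|_1\le\Delta$. Hence the quantity in the lemma is at most
$$6\rho\Big(\frac4\tau+4\Delta\Big)+(1+\Delta)\frac{\varepsilon\tau}{128\Delta}\le\frac{30\rho}\tau+\frac{\varepsilon\tau}{64}\le\frac{\varepsilon\tau}{32}.$$
The last step uses $\rho\le\varepsilon\tau^2/1920$. ∎

## D Proof of Theorem 1

Work on the event of Lemma 3. By (3), the objective of (5) at $\theta^*$ is at most $\varepsilon\tau/32$. The same bound therefore holds at $\hat\theta$. Applying Lemma 3 again gives
$$\|\mathbf H^v(\hat\theta_{\cdot v}-\theta^*_{\cdot v})\|_\infty\le\frac{\varepsilon\tau}{16}\quad\text{for every }v.$$

Given a pair of nodes, name them so that $p_{uv}\ge1/2$. Lemma 2 yields
$$|\hat\theta_{uv}-\theta^*_{uv}|\le\frac\varepsilon4+2\Big(\frac\varepsilon4+\frac\varepsilon8\Big)=\varepsilon .$$
Both matrices are symmetric, so this proves the first statement. The second follows because every edge has rate at least $\alpha$. ∎

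## E Proof of Theorem 2

### E.1 Stalled cascades

Fix $v$ and disjoint sets $I,J\subseteq V\setminus\{v\}$ with $I\ne\emptyset$ and $|I|+|J|\le2\Delta$. Define
$$\ell=\max_{a\in I}t_a,\qquad y=t_v-\ell,\qquad g=\min_{b\in J}t_b-\ell,\qquad q(c)=\mathbb P(y>c,\ g>c),$$
with $g=\infty$ if $J$ is empty. The nodes of $J\cup\{v\}$ have total infection rate at most $2\Delta^2$. The strong Markov property at time $\ell+c$ gives
$$q(c+c')\ge e^{-2\Delta^2c'}q(c)\qquad(c,c'\ge0). \tag{10}$$

Let $\theta_I=\sum_{a\in I}\theta^*_{av}$, define $\theta_J$ in the same way, and put $\beta=\theta_I-\theta_J\in[-\Delta,\Delta]$.

**Lemma 4.** If $N(v)\subseteq I\cup J$ and $0\le r_1\le r_2\le c$, then
$$\mathbb P(r_1\le y\le r_2,\ g>c)=q(c)\,\theta_I\int_{r_1}^{r_2}e^{\beta(c-r)}\,dr .$$

*Proof.* Cascades with source $v$ contribute to neither side. Condition on another source and on all delays not incident to $v$. Let $t^\circ,\ell^\circ,g^\circ$ be the corresponding quantities in the graph with $v$ deleted.

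On the event $\{y\ge0,\ g>c\}$, node $v$ infects nobody by time $\ell+c$. Indeed, its neighbors in $I$ are infected before it, and its neighbors in $J$ are still uninfected. This event therefore requires $\ell^\circ=\ell<\infty$ and $g^\circ>c$. So assume that $\ell^\circ<\infty$ and $g^\circ>c$.

Let $t^*=\min_{a\in I\cap N(v)}(t^\circ_a+d_{av})$, and let $p^*$ be the conditional probability that $t^*>\ell^\circ$. The event $\{y>c,\ g>c\}$ is the event $t^*>\ell^\circ+c$. By memorylessness, its conditional probability is $p^*e^{-\theta_Ic}$.

For $r\in[0,c]$, we have $y=r$ and $g>c$ exactly when $t^*=\ell^\circ+r$ and all delays from $v$ to $J$ exceed $c-r$. This has conditional density
$$p^*\theta_Ie^{-\theta_Ir}e^{-\theta_J(c-r)}=p^*e^{-\theta_Ic}\cdot\theta_Ie^{\beta(c-r)}.$$
Integrating over $r$ and removing the conditioning proves the lemma. ∎

### E.2 A score that tolerates errors

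Set
$$h=2\max(\sigma,1/\Delta),\qquad K=12h\Delta^2+\log\frac1\alpha,\qquad s=\frac{4K}\alpha,$$
$$q_0=4^{-\Delta}e^{-2\Delta^2(s+h)},\qquad \gamma=q_0e^{-3\Delta s}.$$

Let $\hat y$ and $\hat g$ be $y$ and $g$ computed from the recorded times. Each differs from its true value by at most $h$. The *frequency* of an event is the fraction of cascades in which it occurs and all of $I\cup J\cup\{v\}$ is recorded, divided by $\pi^{|I|+|J|+1}$.

Let $N_0$ be the frequency of $\{\hat y>s,\ \hat g>s\}$. Let $N_1$ be the frequency of $\{h\le\hat y\le4h,\ \hat g>s\}$. Call $(I,J)$ *reliable* if $N_0\ge q_0/2$. In that case, define
$$\operatorname{score}(I,J)=\max\Big\{-2\Delta,\ \frac1s\log\frac{N_1}{N_0}\Big\}.$$
By convention, $(\emptyset,J)$ is reliable and has score $-2\Delta$.

Each observed event contains, and is contained in, an event that depends only on the true times. These four events have probabilities
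$$q_-=q(s+h),\qquad q_+=q(s-h),$$
$$P_-=\mathbb P(2h\le y\le3h,\ g>s+h),\qquad P_+=\mathbb P(0\le y\le5h,\ g>s-h).$$

There are $n^{O(\Delta)}$ triples $(v,I,J)$, and $\log(1/\gamma)=O((\sigma\Delta^4+\Delta^3)/\alpha^2)$. By Bernstein's inequality, with probability at least $1-\eta$, all these true-time events have frequencies within $\gamma/2$ of their probabilities. Then, for every choice of errors,
$$q_--\gamma\le N_0\le q_++\gamma,\qquad P_--\gamma\le N_1\le P_++\gamma. \tag{11}$$

**Lemma 5.** Suppose (11) holds, $(I,J)$ is reliable and $N(v)\subseteq I\cup J$. If $\theta_I=0$, the score is $-2\Delta$. Otherwise it is within $\alpha/4$ of $\beta$.

*Proof.* The case $I=\emptyset$ holds by convention. If $I\neq\emptyset$ and $\theta_I=0$, Lemma 4 gives $P_+=0$. Hence $N_1/N_0\le2\gamma/q_0\le e^{-2\Delta s}$.

Otherwise $\alpha\le\theta_I\le\Delta$. Reliability gives $q_+\ge q_0/4$, and (10) gives $q_-\ge e^{-4h\Delta^2}q_+$. By Lemma 4,
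$$P_-\ge q_-\,\alpha h\,e^{\beta s-2h\Delta},\qquad P_+\le q_+\,5h\Delta\,e^{\beta s+6h\Delta}.$$
Since $h\Delta\ge2$, both $q_-$ and $P_-$ are at least $2q_0e^{-\Delta s-K}\ge2\gamma$. Therefore
$$e^{\beta s-K}\le\frac{P_-}{4q_+}\le\frac{N_1}{N_0}\le\frac{4P_+}{q_-}\le e^{\beta s+K}.$$
The claim follows from $K/s=\alpha/4$ and $\beta\ge-\Delta$. ∎

### E.3 The algorithm

Say that $v$ *accepts* $u$ if, for every $U\subseteq V\setminus\{u,v\}$ with $|U|\le\Delta$, there are disjoint $I,J\subseteq V\setminus\{u,v\}$ such that:

1. $U\subseteq I\cup J$ and $|I|+|J|\le2\Delta-1$;
2. both $(I\cup\{u\},J)$ and $(I,J\cup\{u\})$ are reliable;
3. $\operatorname{score}(I\cup\{u\},J)-\operatorname{score}(I,J\cup\{u\})\ge\alpha$.

Output $\{u,v\}$ if either node accepts the other. This takes time $m\,n^{O(\Delta)}$. We show that the output is correct when (11) holds.

**Non-edges are rejected.** Take $U=N(v)$. Moving the non-neighbor $u$ between the two sets changes neither $\theta_I$ nor $\beta$. By Lemma 5, the two scores differ by at most $\alpha/2$ whenever both pairs are reliable.

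**Edges are accepted.** Name the endpoints so that $p_{uv}\ge1/2$. Given $U$, let $U'=(U\cup N(v))\setminus\{u\}$. This set has at most $2\Delta-1$ elements. So some partition $U'=I\cup J$ satisfies
$$\mathbb P\big(t_u<t_v,\ \{a\in U':t_a<t_u\}=I\big)\ge4^{-\Delta}.$$

On this event, $y>0$ and $g>0$ for the pair $(I\cup\{u\},J)$. The same holds for $(I,J\cup\{u\})$ if $I\ne\emptyset$. By (10), each of these pairs has $q_-\ge q_0$. Hence both pairs are reliable.

If $I$ contains a neighbor of $v$, the two values of $\beta$ differ by $2\theta^*_{uv}\ge2\alpha$. The scores then differ by at least $3\alpha/2$. Otherwise the second score is $-2\Delta$, while the first is at least $-\Delta-\alpha/4$. In both cases, the third condition holds. ∎

**Unbounded errors.** Suppose instead that the errors are independent across cascades and independent of the recording indicators. Suppose also that $\mathbb P(|e_v|>x)\le2e^{-x^2/a^2}$ for a known $a$. Since $\log(1/\gamma)$ grows only linearly in $\sigma$, we can choose $\sigma$, independently of $n$, so that $(2\Delta+1)\,\mathbb P(|e_v|>\sigma)\le\gamma/4$.

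By the same Bernstein bound, the event that a node of $I\cup J\cup\{v\}$ has error above $\sigma$ has frequency at most $\gamma/2$, for all triples. So (11) still holds and the proof applies.

## F Proof of Theorem 3

### F.1 Two gadgets

Let $K=\Delta-2$. The first gadget is a complete graph on a hub and $K$ other nodes. The second is the same graph with one edge $\{a,b\}$ between non-hub nodes removed. Start a cascade at the hub. Let $P$ and $P'$ be the two laws of the vector $x\in(0,\infty)^K$ of non-hub infection times.

**Lemma 6.** The total variation distance between $P$ and $P'$ is at most $1/2$. For $\sigma\ge4$, there is a coupling $X\sim P$, $X'\sim P'$ with
$$\mathbb P(\|X-X'\|_\infty>\sigma)\le e^{-\sigma\Delta^2/24}.$$

*Proof.* Give the hub time zero. Multiplying infection rates and survival probabilities shows that either law has density
$$\prod_{w\ne\text{hub}}\big|\{z\in N(w):x_z<x_w\}\big|\cdot e^{-\mathcal E(x)},\qquad \mathcal E(x)=\sum_{\{w,z\}\text{ an edge}}|x_w-x_z| .$$
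Removing $\{a,b\}$ changes one factor of the product from some $j\ge2$ to $j-1$. With $M(x)=\max_wx_w$, we therefore have
$$\tfrac12\le\frac{dP'}{dP}(x)\le e^{M(x)}. \tag{12}$$
The lower bound proves the first statement.

*A contraction.* Let $d=\sigma/2\ge2$. On $\{M>2d\}$, define $\Phi(x)=(1-d/M(x))\,x$. This map is injective, preserves the order of the coordinates, and moves each coordinate by at most $d$. Its Jacobian determinant is $(1-d/M)^{K-1}\ge2^{-(K-1)}$.

Every cut in either gadget has at least $K-1$ edges, so $\mathcal E\ge(K-1)M$. Hence $\Phi$ multiplies either density by at least $e^{(K-1)d}$. Put $L=(K-1)d/2$. For $Q\in\{P,P'\}$ and measurable $A\subseteq\{M>2d\}$,
$$Q(\Phi(A))\ge(e^d/2)^{K-1}Q(A)\ge2e^LQ(A). \tag{13}$$

The map $\Phi$ sends $\{M>r+d\}$ onto $\{M>r\}$ for $r\ge d$. Applying (13) a total of $\lfloor(K-1)/2\rfloor-1$ times gives
$$P'(M>L)\le e^{-L(K-4)/2}=e^{-\sigma(\Delta-3)(\Delta-6)/8}\le e^{-\sigma\Delta^2/24}. \tag{14}$$

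*The coupling.* Let $A^\sigma$ be the closed $\sigma$-neighborhood of $A$ in the maximum norm. Strassen's theorem [20] gives a coupling with $\mathbb P(\|X-X'\|_\infty>\sigma)\le\epsilon_0$ provided that $P'(A)\le P(A^\sigma)+\epsilon_0$ for every closed $A\subseteq[0,\infty)^K$. We check this with $\epsilon_0=P'(M>L)$.

If $A\subseteq\{M>2d\}$, then (12) and (13) give
$$P'(A)\le\epsilon_0+e^LP(A)\le\epsilon_0+P(A^\sigma).$$

Otherwise $A$ meets the cube $\{M\le2d\}$, which has diameter $\sigma$. The complement $B$ of $A^\sigma$ then lies in $\{M>2d\}$, and $\Phi(B)$ is disjoint from $A$. By (12) and (13),
$$P(B)\le2P'(B)\le P'(\Phi(B))\le1-P'(A).$$
Thus $P'(A)\le P(A^\sigma)$. The bound (14) completes the proof. ∎

### F.2 The hard networks

Take $n_0$ gadgets and join their hubs in a path. Append any remaining nodes to the end of this path, and make the first hub the source. Choose the type of each gadget by an independent fair coin. The graph is connected and has maximum degree at most $\Delta$.

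Each gadget is entered through its hub. Its times relative to that hub are therefore independent of the times on the path and of the relative times in the other gadgets.

For each gadget and each cascade, draw an independent pair $(X,X')$ from Lemma 6. Use $X$ or $X'$ as the true relative times, according to the gadget's type. If $\|X-X'\|_\infty\le\sigma$, report the relative times $X$. Otherwise report the true ones. Report all times on the path exactly. Every error is at most $\sigma$.

Let $\epsilon_1=e^{-\sigma\Delta^2/24}\le1/2$. For a given gadget, the coupling succeeds in all $m$ cascades with probability at least
$$(1-\epsilon_1)^m\ge e^{-2\epsilon_1m}\ge1/n_0 .$$
With probability at least $1-1/e$, this happens for some gadget.

Condition on all the pairs $(X,X')$, and consider the first such gadget. The observations do not depend on its type, which is still a fair coin. Every estimator therefore fails with probability at least $(1-1/e)/2>1/4$ on average over the graph, and hence for some graph.

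For exact times, use a coupling with $\mathbb P(X\ne X')\le1/2$ and repeat the argument with $\epsilon_1=1/2$. ∎
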